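# When Leapfrog for Optimal Control Converges, and How Fast

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leapfrog algorithm improves a feasible trajectory by optimizing it over overlapping pairs of $q$ subintervals of length $h$. We study it for smooth problems with a smooth minimizing control, assuming that the computed arcs are normal and belong to a compact family with controllable linearizations. For analytic data and odd $q$, the whole sequence of iterates converges to a trajectory satisfying the Maximum Principle, even if the subproblems have many solutions. For even $q$, a uniqueness condition on one subproblem suffices and cannot be omitted. For smooth data and any $q$, convergence is geometric for almost every target. Under second-order and constant-rank conditions at the limit, the local convergence factor is $1-ch^{2r}+o(h^{2r})$, where $r$ is the controllability index and $c$ is determined exactly. We also construct a smooth Riemannian metric on $\mathbb R^3$ for which leapfrog does not converge, so the convergence theorem of Kaya and Noakes needs an additional hypothesis.

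**Key words:** Optimal control, leapfrog algorithm, Łojasiewicz inequality, controllability index, convergence rate, geodesics.

## 1 Introduction

Indirect methods for optimal control solve the boundary-value problem supplied by the Pontryagin Maximum Principle (PMP). Shooting does this accurately, provided that a good estimate of the costate is available. Leapfrog starts from a feasible trajectory instead, and repeatedly replaces overlapping pieces of it by optimal ones. It is a relative of Birkhoff's curve shortening [4]. Noakes [13] proposed it for geodesics, and Kaya and Noakes [10] extended it to optimal control.

Theorems 5.1 and 5.2 of [10] assert that the iterates converge to a critical trajectory, that is, one satisfying the PMP. Their assumptions include normality, boundedness, and uniqueness of the control and costate in every subproblem. They also require that any two nearby states can be joined at small cost, which often fails for systems with drift. The argument in [10], however, treats the limit of a subsequence, and does not show that different subsequences have the same limit.

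Later analyses concern geodesics or are local. Sutti and Vandereycken [17] interpret leapfrog on the Stiefel manifold as a nonlinear Gauss–Seidel method and prove local convergence under a restriction on the subdivision. Zhang and Noakes [19] bound the rate for geodesics in terms of a root of a polynomial and a curvature-dependent factor. Ferraro, Martín de Diego and Sato Martín de Almagro [8] prove local convergence of a related Jacobi iteration for Lagrangians of any order. Overlapping Schwarz methods, which also exchange costates between subproblems, converge locally for nonlinear discrete-time problems [12] and linearly for continuous-time linear-quadratic problems [20], under suitable conditions on the overlap.

We prove the following under Assumptions 1–3 below. They ask for smoothness and retain forms of the normality, boundedness and costate uniqueness assumed in [10]. They do not ask for unique optimal controls, nearby junctions, or cheap transfers between nearby states.

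- **Convergence (Theorem 5.1).** For analytic data and odd $q$, the states, costates and controls converge uniformly, whichever solutions of the subproblems are selected. For even $q$ this holds under a uniqueness condition on the first subproblem. For smooth data and any $q$, convergence is geometric unless the target lies in a fixed null set.
- **Sharp rate (Theorem 5.2).** Under second-order and constant-rank conditions, the local convergence factor is
$$1-\frac{((r-1)!)^2}{(2r-2)!\,(2r-1)!}\,\Lambda h^{2r}+o(h^{2r}),$$
where $r$ is the controllability index and $\Lambda$ is a lowest eigenvalue of the second variation. This quantifies the slowing down reported in [10]. The exponent is $2$ for geodesics and $4$ for the van der Pol system.
- **Counterexample (Theorem 6.1).** Theorems 5.1 and 5.2 of [10] fail for a smooth metric on $\mathbb R^3$. Three is the least dimension in which this can happen for geodesics.

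Several of our tools are classical. Deducing convergence from a gradient inequality is Łojasiewicz's method [11], adapted to descent algorithms in [1, 3]. Those algorithms control their steps through a descent condition or a proximal term. Here we control them through the Hamiltonian flow, and this is where the parity of $q$ enters. Our treatment of one-dimensional degeneracy follows an idea of Hale and Raugel [9]. The reordering of the subproblems and the Gauss–Seidel eigenvalue relation come from Young's theory [18]. Small-time costs of linear control, which we need in a time-varying form, are studied in [2, 15]. For closed curves, a nonconvergent Birkhoff process was described by Bowditch [5].

Sections 2 and 3 state the problem, the algorithm and the assumptions. Section 4 collects the basic estimates. Section 5 proves convergence and computes the rate. Section 6 contains applications and counterexamples.

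## 2 Preliminaries

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $f_0:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be smooth, meaning $C^\infty$. For a fixed $T>0$ we consider

$$
\mathrm P:\quad\begin{cases}\text{minimize} & J=\displaystyle\int_0^T f_0(x,u)\,dt\\[4pt] \text{subject to} & \dot x=f(x,u),\quad x(0)=x_0,\quad x(T)=x_f ,\end{cases}
$$

with bounded measurable controls. Free terminal time is discussed in Remark 3.1. Put $H(x,\psi,u)=f_0(x,u)+\langle\psi,f(x,u)\rangle$.

**Assumption 1** *There are an open set $O\subseteq\mathbb R^{2n}$ and a smooth map $\hat u:O\to\mathbb R^m$ such that $\hat u(x,\psi)$ minimizes $H(x,\psi,\cdot)$.*

The problem is *analytic* if $f$, $f_0$ and $\hat u$ are real analytic. An *extremal* is a solution in $O$ of

$$\dot x=f(x,u),\qquad \dot\psi=-H_x(x,\psi,u),\qquad u=\hat u(x,\psi).\tag{1}$$

A *critical trajectory* is an extremal on $[0,T]$ from $x_0$ to $x_f$. A trajectory is *controllable* if no nonzero $p(\cdot)$ satisfies $\dot p=-f_x^Tp$ and $f_u^Tp=0$ along it. Equivalently, the linearized system $\dot\xi=f_x\xi+f_uv$ is controllable on its time interval. The costate of a controllable extremal is determined by its state and control.

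Let $e_\lambda$ be the extremal with $x(0)=x_0$ and $\psi(0)=\lambda$. On the open set of those $\lambda$ for which it exists up to time $T$, denote its terminal state, terminal costate and cost by $X(\lambda)$, $\Psi(\lambda)$ and $I(\lambda)$. These functions are smooth, and are analytic when the problem is.

We measure the distance between piecewise extremals by the supremum norm $\|\cdot\|$ of the difference of their triples $(x,\psi,u)$. The letters $c$ and $C$ denote positive constants whose values may change.

## 3 Leapfrog Algorithm

Fix $q\ge3$, and let $h=T/q$ and $t_i=ih$.

**Step 0** Choose a feasible trajectory $\mu^{(0)}$. Its states at the times $t_i$ are the junctions $z_i^{(0)}$. For all $k$, set $z_0^{(k)}=x_0$ and $z_q^{(k)}=x_f$.

**Step $k$** For $i=1,\dots,q-1$ in turn:

- **Step $k.1$** Solve subproblem $(\mathrm P_i)$: find a trajectory $\gamma_i^{(k)}$ of least cost on $[t_{i-1},t_{i+1}]$ from $z_{i-1}^{(k)}$ to $z_{i+1}^{(k-1)}$.
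- **Step $k.2$** Substitute $\gamma_i^{(k)}$ for the current trajectory on that interval, and let $z_i^{(k)}$ be its state at $t_i$.

The trajectory at the end of Step $k$ is $\mu^{(k)}$. If a subproblem has several solutions, any one may be selected. A sequence obtained in this way is a *run*.

**Assumption 2** *The arcs $\gamma_i^{(k)}$ of the run are extremals. Their halves, with their costates, belong to a compact family $\mathcal K$ of extremals of duration $h$.*

**Assumption 3** *Every member of $\mathcal K$ is controllable.*

These are the counterparts of Assumptions 1, 3 and 5 of [10]. The next example gives a class of problems for which they hold for every run.

**Example 1 (Control-affine systems)** Let $f=a(x)+G(x)u$ and $f_0=\ell(x)+\frac12u^TR(x)u$, with $\ell\ge0$ and $R$ positive definite. Suppose that

(i) trajectories from $x_0$ with duration at most $T$ and cost below any given bound stay in a bounded set;

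(ii) every trajectory of duration $h$ with an $L^2$ control is controllable.

Assumption 1 holds with $O=\mathbb R^{2n}$ and $\hat u=-R^{-1}G^T\psi$. By (i), a minimizing sequence for a subproblem has bounded states and $L^2$-bounded controls. Along a subsequence the controls converge weakly and the states uniformly, and the limit is optimal by lower semicontinuity. By (ii) and the multiplier rule, every optimal arc is an extremal.

Since the total cost never increases, the computed arcs have uniformly bounded states and $L^2$-bounded controls. Suppose that a sequence of their halves has $N_j=\max|\psi_j|\to\infty$. The derivative of $p_j=\psi_j/N_j$ is the sum of a term bounded in $L^2$ and a term tending to zero in $L^1$. Along a subsequence, $u_j$ therefore converges weakly and $(x_j,p_j)$ uniformly. The limit $p$ is nonzero and solves $\dot p=-f_x^Tp$. Also $G^Tp=0$, because $G^Tp_j=-Ru_j/N_j\to0$ in $L^2$. This contradicts (ii). Hence the costates are bounded, and the closure of the set of halves satisfies Assumptions 2 and 3. □

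**Remark 3.1** In the theoretical part of [10], the terminal time is free and each junction bisects the cost of its arc. When $f_0>0$ and the arcs are nonconstant, this is the algorithm above applied to the auxiliary problem
$$\dot x=\sigma f/f_0,\qquad \text{minimize }\int_0^T\sigma^2\,dt,$$
with controls $(u,\log\sigma)$. Indeed, an arc of original cost $d$ has auxiliary cost at least $d^2/(2h)$, with equality exactly when $\sigma$ is constant.

The auxiliary problem inherits Assumption 1 and analyticity. If $\min_uH(x,\psi,u)=0$, its Hamiltonian at the costate $2\bar\sigma\psi$ is $\sigma^2-2\bar\sigma\sigma+2\bar\sigma\sigma H/f_0$. This is minimized by $\sigma=\bar\sigma$ and $u=\hat u(x,\psi)$. The pair $(\bar\sigma,\psi)$ depends smoothly, or analytically, on $(x,2\bar\sigma\psi)$, because $\langle\psi,f\rangle=-f_0\ne0$. Our results thus cover this version whenever Assumptions 2 and 3 hold for the auxiliary problem.

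## 4 Further Definitions and Facts

Assumptions 1–3 are in force until the end of Section 5.2.

### 4.1 Staggered trajectories

Give $\gamma_i^{(k)}$ the *level* $2k+i$. For large $s$, an arc of level $s+1$ with index $i$ joins the midpoints of the arcs of level $s$ with indices $i-1$ and $i+1$. At the two ends, $x_0$ and $x_f$ take the place of the missing midpoints.

For $s\ge q+2$, let $\nu_s$ agree on each $[t_{i-1},t_i]$ with the arc of highest level at most $s$ defined there. The preceding observation gives four properties.

(S1) $\nu_s$ is feasible, and its costate can jump only at times $t_i$ with $i\equiv s+1\pmod2$.

(S2) $\nu_{s+1}$ is obtained from $\nu_s$ by solving the nonoverlapping subproblems with $i\equiv s+1\pmod 2$.

(S3) If $s+1$ is even, then $\nu_{s+1}=\nu_s$ on the first subinterval. If $s+1\equiv q\pmod2$, they agree on the last subinterval.

(S4) On each subinterval, $\mu^{(k)}$ equals some $\nu_s$ with $2k<s<2k+q$, for $k$ large.

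Let $J_s$ be the cost of $\nu_s$ and $\lambda_s$ its initial costate. Let $\varepsilon_s$ be the Euclidean norm of the vector of all its costate jumps.

### 4.2 Costate jumps and total cost

**Lemma 4.1** *Let $(x,\psi,u)$ be an extremal on $[a,b]$, and let $(\tilde x,\tilde u)$ be a trajectory within uniform distance $\delta\le1$ of $(x,u)$. Their costs satisfy*
$$\tilde J-J=-\big[\langle\psi,\tilde x-x\rangle\big]_a^b+O(\delta^2),$$
*uniformly over compact families of extremals.*

*Proof.* We have
$$\tilde J-J=\int_a^b\big(H(\tilde x,\psi,\tilde u)-H(x,\psi,u)-\langle\psi,\dot{\tilde x}-\dot x\rangle\big)\,dt .$$
Since $H_u=0$ and $H_x=-\dot\psi$ along the extremal, the integrand is $-\frac d{dt}\langle\psi,\tilde x-x\rangle+O(\delta^2)$. □

In particular $dI=-\langle\Psi,dX\rangle$. Consequently the function
$$L(\lambda)=I(\lambda)+\langle\Psi(\lambda),X(\lambda)-x_f\rangle$$
satisfies
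$$\nabla L(\lambda)=D\Psi(\lambda)^T\,(X(\lambda)-x_f).\tag{2}$$

**Lemma 4.2** $J_s-J_{s+1}\ge c\,\varepsilon_s^2$.

*Proof.* Given an arc in $\mathcal K$, choose $n$ continuous control variations whose linearized terminal responses span $\mathbb R^n$. By the inverse function theorem, either endpoint can be displaced by any small vector $y$, keeping the other fixed, with a change of at most $C|y|$ in the state and control. The constants are locally uniform in the arc, hence uniform on $\mathcal K$.

Let $j_i=\psi(t_i+)-\psi(t_i-)$ be the jump of $\nu_s$ at $t_i$, where $i\equiv s+1\pmod 2$. Displace this junction by $y$ on both adjacent subintervals. By Lemma 4.1 the cost changes by $\langle j_i,y\rangle+O(|y|^2)$. The jumps are bounded, so we may take $y=-aj_i$ with a small fixed $a>0$. This lowers the cost by at least $a|j_i|^2/2$, and a solution of $(\mathrm P_i)$ does at least as well. Sum over $i$, using (S1) and (S2). □

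The costs are bounded because $\mathcal K$ is compact. Thus $J_s$ decreases to a limit $J_\infty$, and $\sum\varepsilon_s^2<\infty$. We write $d_s=J_s-J_\infty$.

### 4.3 Exceptional targets

Let $Z\subset\mathbb R^n$ consist of the critical values of $X$, together with all points $X(\lambda)=X(\lambda')$ for which $\lambda\ne\lambda'$ and $I(\lambda)=I(\lambda')$. This set does not depend on $q$ or on the run.

**Lemma 4.3** *$Z$ has Lebesgue measure zero.*

*Proof.* The critical values form a null set by Sard's theorem. Cover the regular points by countably many open sets on which $X$ is a diffeomorphism, and let $\lambda^1,\lambda^2$ be two of the local inverses. The gradient of $I\circ\lambda^1-I\circ\lambda^2$ is $\Psi\circ\lambda^2-\Psi\circ\lambda^1$. It is nonzero wherever $\lambda^1\ne\lambda^2$, by uniqueness for (1). The rest of $Z$ therefore lies in countably many hypersurfaces. □

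## 5 Convergence Analysis

### 5.1 Accumulation points

Let $\Omega$ be the set of accumulation points of $(\lambda_s)$. It is nonempty and compact.

**Lemma 5.1** *For every $\lambda\in\Omega$, $e_\lambda$ is a critical trajectory of cost $J_\infty$. For large $s$,*
$$\|\nu_s-e_{\lambda_s}\|\le C\varepsilon_s,\qquad |X(\lambda_s)-x_f|\le C\varepsilon_s,\qquad |J_s-L(\lambda_s)|\le C\varepsilon_s^2 .\tag{3}$$
*If, in addition, $\nu_s$ and $\nu_{s+1}$ agree on the first or on the last subinterval, then*
$$\|\nu_{s+1}-\nu_s\|\le C(\varepsilon_s+\varepsilon_{s+1}).\tag{4}$$

*Proof.* Every subsequence of $(\nu_s)$ has a further subsequence converging in $\mathcal K^q$. Since $\varepsilon_s\to0$, the limit has no costate jumps. It is thus a critical trajectory of cost $J_\infty$. This proves the first claim, and shows that $\nu_s$ approaches the compact family $\{e_\lambda:\lambda\in\Omega\}$.

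Near this family, the flow maps of (1) between any two times in $[0,T]$ are defined and uniformly Lipschitz. Removing the jumps one at a time shows that $\nu_s$ is within $C\varepsilon_s$ of the extremal continuing its first piece forward. The same holds for the extremal continuing its last piece backward. This gives (4) and the first two estimates in (3). The third follows from Lemma 4.1 applied to $e_{\lambda_s}$ and $\nu_s$. □

We shall use the following condition.

**(U)** *Either $q$ is odd, or any two accumulation points of the arcs $\gamma_1^{(k)}$ with the same terminal state are equal.*

For even $q$ it holds, for instance, if the subproblems and their limits have unique solutions and the optimal cost is continuous in the endpoints, as in [10].

Put $\zeta_s=\lambda_s$ if $q$ is odd, and let $\zeta_s$ be the state of $\nu_s$ at $t_2$ if $q$ is even. Let $\zeta(\lambda)$ be the corresponding quantity for $e_\lambda$.

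**Lemma 5.2** *Suppose that* (U) *holds.*

*(a) For large $s$, $|\zeta_{s+1}-\zeta_s|\le C(\varepsilon_s+\varepsilon_{s+1})$.*

*(b) Let $\lambda\in\Omega$. Along any subsequence, $\zeta_s\to\zeta(\lambda)$ if and only if $\lambda_s\to\lambda$.*

*(c) $\Omega$ is connected, and every accumulation point of $(\mu^{(k)})$ is a critical trajectory.*

*Proof.* (a) For odd $q$, one of the two cases of (S3) occurs at every $s$, so (4) applies. For even $q$, (4) applies when $s+1$ is even. When $s+1$ is odd, the state at $t_2$ does not move.

(b) Each $\lambda_s$ is the initial costate of an arc $\gamma_1^{(k)}$. Hence the restrictions to $[0,t_2]$ of the $e_\lambda$, $\lambda\in\Omega$, are accumulation points of these arcs. By (U), $\zeta$ is injective on $\Omega$. The claim follows from (3) and compactness.

(c) If $\lambda_{s_j}\to\lambda$, then (a) and (b) give $\lambda_{s_j+1}\to\lambda$. Thus $\lambda_{s+1}-\lambda_s\to0$, and a bounded sequence with this property has a connected set of accumulation points. By (3), also $\|\nu_{s+1}-\nu_s\|\to0$. Now use (S4). □

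### 5.2 Convergence of the whole sequence

**Lemma 5.3** *Suppose that* (U) *holds, and that for some $\theta\in[\frac12,1)$,*
$$|L(\lambda)-J_\infty|^\theta\le C\,|X(\lambda)-x_f|\tag{5}$$
*on a neighbourhood $N$ of a point $\lambda^*\in\Omega$. Then $\Omega=\{\lambda^*\}$.*

*Proof.* Let $s$ be large and $\lambda_s\in N$. By (3) and (5), $d_s\le C\varepsilon_s^{1/\theta}+C\varepsilon_s^2$, so $d_s^\theta\le C\varepsilon_s$. If $d_s>0$, concavity and Lemma 4.2 give
$$d_s^{1-\theta}-d_{s+1}^{1-\theta}\ge(1-\theta)\,d_s^{-\theta}(d_s-d_{s+1})\ge c\,\varepsilon_s .\tag{6}$$
If $d_s=0$, then $\varepsilon_s=0$ and the inequality between the outer terms still holds.

By Lemma 5.2(b) there is $\delta>0$ such that, for large $s$, $|\zeta_s-\zeta(\lambda^*)|<\delta$ implies $\lambda_s\in N$. If $\lambda_{s_0},\dots,\lambda_s$ all lie in $N$, then (6) and Lemma 5.2(a) give
$$|\zeta_{s+1}-\zeta_{s_0}|\le Cd_{s_0}^{1-\theta}+C\sup_{j\ge s_0}\varepsilon_j .$$
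Choose a large $s_0$ for which both this bound and $|\zeta_{s_0}-\zeta(\lambda^*)|$ are less than $\delta/2$. By induction, $\lambda_s\in N$ for all $s\ge s_0$. Then (6) gives $\sum\varepsilon_s<\infty$, so $\zeta_s$ converges. Its limit is $\zeta(\lambda^*)$, and Lemma 5.2(b) finishes the proof. □

**Theorem 5.1** *Let Assumptions 1–3 hold and let $q\ge3$. The states, costates and controls of $\mu^{(k)}$ converge uniformly to those of a critical trajectory in each of the following cases.*

*(a) The problem is analytic and* (U) *holds.*

*(b)* (U) *holds and $\operatorname{rank}DX(\lambda)\ge n-1$ for some $\lambda\in\Omega$.*

*(c) The target $x_f$ lies outside the null set $Z$. In this case* (U) *is not required, and the error is $O(\beta^k)$ for some $\beta<1$.*

*Proof.* By (3) and (S4), convergence follows once $\Omega$ is shown to be a single point. By Lemma 5.1 and (2), $L=J_\infty$ and $\nabla L=0$ on $\Omega$.

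(a) Łojasiewicz's inequality [11] states that a function $L$ analytic near $\lambda^*$ satisfies $|L-L(\lambda^*)|^\theta\le C|\nabla L|$ near $\lambda^*$, for some $\theta\in[\frac12,1)$. With (2) this gives (5) at any $\lambda^*\in\Omega$, and Lemma 5.3 applies.

(b) Choose $n-1$ components of $X-x_f$ whose differentials are independent at the given point. Near that point their common zero set is a smooth curve $\Sigma$, which contains the nearby part of $\Omega$.

Suppose that $\Omega$ has more than one point. Being compact and connected, it has a connected subset with more than one point in every neighbourhood of each of its points. So $\Omega$ contains an arc of $\Sigma$. Let $\lambda^*$ be interior to this arc. Since $L-J_\infty$ and $\nabla L$ vanish on the arc, near $\lambda^*$ we have
$$|L(\lambda)-J_\infty|\le C\operatorname{dist}(\lambda,\Sigma)^2\le C|X(\lambda)-x_f|^2 .$$
Lemma 5.3 gives $\Omega=\{\lambda^*\}$, a contradiction.

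(c) Both $X$ and $I$ are constant on $\Omega$. As $x_f\notin Z$, we have $\Omega=\{\lambda^*\}$, with $DX(\lambda^*)$ invertible. Then (3) gives $|\lambda_s-\lambda^*|\le C\varepsilon_s$, and hence
$$d_s\le C\varepsilon_s^2\le C(d_s-d_{s+1}).$$
Thus $d_s$ decays geometrically, and $\|\nu_s-e_{\lambda^*}\|\le C\varepsilon_s\le C\sqrt{d_s}$. □

### 5.3 The rate of convergence

We now fix a critical trajectory $e^*$ along which $R=H_{uu}$ is positive definite, and let $q$ vary. Along $e^*$ put
$$A=f_x-f_uR^{-1}H_{ux},\qquad B=f_uR^{-1/2},\qquad W=H_{xx}-H_{xu}R^{-1}H_{ux}.$$
A *variation* is a solution $(\xi,v)$ of $\dot\xi=A\xi+Bv$ with $v\in L^2$. After completing the square in the control, the second variation of the cost is
$$Q(\xi,v)=\int\big(|v|^2+\xi^TW\xi\big)\,dt .$$
Let $\mathcal V$ be the space of variations on $[0,T]$ with $\xi(0)=\xi(T)=0$. Define $B_0=B$ and $B_{j+1}=AB_j-\dot B_j$. Let $V_j(t)$ be the span of the columns of $B_0(t),\dots,B_{j-1}(t)$, with $V_0=\{0\}$. We assume the following, for some integer $r\ge1$ called the *controllability index*.

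**(R1)** *$Q$ is positive definite on $\mathcal V$.*

**(R2)** *$V_r(t)=\mathbb R^n$ for all $t\in[0,T]$. Outside a finite set of times, $\dim V_{r-1}(t)$ is a constant smaller than $n$.*

Since $Q$ is $\|v\|_{L^2}^2$ plus a weakly continuous form, (R1) implies $Q\ge c\|v\|_{L^2}^2$ on $\mathcal V$. The first part of (R2) implies controllability on every subinterval [16]. Define
$$|\xi|_t=\min\{|v|:\ \xi-B_{r-1}(t)v\in V_{r-1}(t)\},$$
$$\Lambda=\inf_{\mathcal V}\frac{Q(\xi,v)}{\int_0^T|\xi(t)|_t^2\,dt},\qquad \kappa_r=\frac{(2r-2)!\,(2r-1)!}{((r-1)!)^2},$$
where the infimum is over variations with nonzero denominator. Such variations exist by controllability and (R2). Since also $|\xi|_t\le C|\xi|$, we have $0<\Lambda<\infty$.

For $\xi_1,\dots,\xi_{q-1}\in\mathbb R^n$, let $M[\xi_1,\dots,\xi_{q-1}]$ be the minimum of $Q$ over the elements of $\mathcal V$ with $\xi(t_i)=\xi_i$. This quadratic form is positive definite and block tridiagonal. Let $D=\operatorname{diag}(D_1,\dots,D_{q-1})$ be its block diagonal part, and let $m_q\in(0,1]$ be the least eigenvalue of $D^{-1}M$. Let $z^*$ be the tuple of interior junctions of $e^*$.

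**Lemma 5.4** *Solving each subproblem by the extremal close to $e^*$ defines a smooth iteration map $F$ near $z^*$. Every run converging to $e^*$ eventually satisfies $z^{(k+1)}=F(z^{(k)})$. The spectral radius of $DF(z^*)$ is*
$$\rho_q=(1-m_q)^2 .$$

*Proof.* The linearization of (1) is $\dot\xi=A\xi+Bv$, $\dot\eta=-W\xi-A^T\eta$, with $v=-B^T\eta$. For a solution on $[a,b]$ and any variation $(\tilde\xi,\tilde v)$, differentiating $\langle\eta,\tilde\xi\rangle$ gives
$$\int_a^b\big(\langle v,\tilde v\rangle+\xi^TW\tilde\xi\big)\,dt=-\big[\langle\eta,\tilde\xi\rangle\big]_a^b .\tag{7}$$
If $\xi(a)=\xi(b)=0$, then (7) and (R1) force $(\xi,v)=0$, and controllability gives $\eta=0$. By the inverse function theorem, endpoints close to those of $e^*$ on $[t_{i-1},t_i]$ are joined by a unique nearby extremal, which depends smoothly on them.

Let $E(z)$ be the total cost of these extremals. By Lemma 4.1, $\partial E/\partial z_i$ is the costate jump at $t_i$. Differentiating again and using (7), the Hessian of $E$ at $z^*$ is the value of $Q$ on the piecewise solution of the linearized system with the given values at the $t_i$. By (7) and (R1), that solution minimizes $Q$ under these constraints. So the Hessian is $M$.

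Two adjacent pieces form one extremal exactly when $\partial E/\partial z_i=0$. As $D_i$ is invertible, this equation determines $z_i$ smoothly and uniquely near $z^*$. This proves the first two claims. Write $M=D-S-S^T$, with $S$ block subdiagonal. Then $DF(z^*)=(D-S)^{-1}S^T$.

For $\alpha\ne0$, conjugation by $\operatorname{diag}(\alpha^iI_n)$ shows that $\alpha^2(D-S)-S^T$ is singular exactly when $\alpha D-S-S^T$ is singular. The roots $\alpha$ of the latter condition are real and symmetric about zero, and the largest is $1-m_q$. □

Let $w_h^\pm(t,\xi)$ be the least value of $\int|v|^2$ over variations between the times $t$ and $t\pm h$, both in $[0,T]$, with state $\xi$ at $t$ and state $0$ at $t\pm h$.

**Lemma 5.5** *For small $h$, $h^{2r-1}w_h^\pm(t,\xi)\le C|\xi|^2$ uniformly in $t$. If $h\to0$ and $(t_h,\xi_h)\to(t,\xi)$, where $\dim V_{r-1}$ is constant near $t$, then*
$$h^{2r-1}w_h^\pm(t_h,\xi_h)\to\kappa_r|\xi|_t^2 .$$

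*Proof.* Let $\Phi$ be the transition matrix of $A$. The dual form of the minimum-norm problem is
$$w_h^\pm(t,\xi)=\max_p\Big\{2\langle p,\xi\rangle-\int_0^h\big|B(t\pm\sigma)^T\Phi(t,t\pm\sigma)^Tp\big|^2d\sigma\Big\}.$$
The $j$th derivative of $\Phi(t,t+\sigma)B(t+\sigma)$ at $\sigma=0$ is $(-1)^jB_j(t)$. Replacing $\sigma$ by $h\sigma$ and $p$ by $h^{1-2r}p$, we obtain
$$h^{2r-1}w_h^\pm(t,\xi)=\max_p\big\{2\langle p,\xi\rangle-\|\varphi_p\|^2_{L^2(0,1)}\big\},\tag{8}$$
where
$$\varphi_p(\sigma)=\sum_{j=0}^{r-1}\frac{(\mp\sigma)^j}{j!}\,h^{j+1-r}B_j(t)^Tp+O(h|p|).$$
Equivalence of norms on polynomials, together with $V_r=\mathbb R^n$, gives for small $h$
$$\|\varphi_p\|_{L^2}\ge c\sum_{j<r}h^{j+1-r}|B_j(t)^Tp|\ge c|p| .\tag{9}$$
This proves the uniform bound.

For the limit we use two facts. First, among polynomials of degree $r-1$ with leading coefficient $\pm1/(r-1)!$, the least squared $L^2(0,1)$ norm is $1/\kappa_r$. It is attained by a multiple of the shifted Legendre polynomial. Second, duality gives
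$$\kappa_r|\xi|_t^2=\max\big\{2\langle p,\xi\rangle-\kappa_r^{-1}|B_{r-1}(t)^Tp|^2:\ p\perp V_{r-1}(t)\big\}.\tag{10}$$

A maximizer $p_h$ of (8) at $(t_h,\xi_h)$ satisfies $\|\varphi_{p_h}\|_{L^2}^2=\langle p_h,\xi_h\rangle$. By (9), the $p_h$ are bounded and their accumulation points are orthogonal to $V_{r-1}(t)$. The first fact gives
$$\|\varphi_{p_h}\|_{L^2}\ge\kappa_r^{-1/2}|B_{r-1}(t_h)^Tp_h|-O(h).$$
So the upper limit of (8) is at most (10).

For the lower limit, extend a maximizer of (10) to a smooth field $p_0(\cdot)\perp V_{r-1}(\cdot)$ near $t$. This is possible because the dimension is constant there. Put $p_{l+1}=\dot p_l+A^Tp_l$, so that
$$\frac d{dt}\big(B_j^Tp_l\big)=B_j^Tp_{l+1}-B_{j+1}^Tp_l .$$
By induction on $l$, $B_j^Tp_l$ vanishes for $j+l<r-1$ and equals $B_{r-1}^Tp_0$ for $j+l=r-1$. In (8), take $p=\sum_{l<r}c_lh^lp_l(t_h)$ with $c_0=1$. Then $p\to p_0(t)$ and
$$\varphi_p(\sigma)\to\Big(\sum_{j<r}c_{r-1-j}\frac{(\mp\sigma)^j}{j!}\Big)B_{r-1}(t)^Tp_0(t).$$
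Choose the other $c_l$ so that the bracket is the minimizing polynomial. The lower limit of (8) is then at least (10). □

**Theorem 5.2** *Let Assumption 1 hold, and let $e^*$ be a critical trajectory satisfying $H_{uu}>0$,* (R1) *and* (R2)*. For each $q\ge3$, every run converging to $e^*$ satisfies*
$$\limsup_{k\to\infty}|z^{(k)}-z^*|^{1/k}\le\rho_q<1,$$
*and $\rho_q$ is the least such bound for the orbits of $F$ converging to $z^*$. As $h=T/q\to0$,*
$$\rho_q=1-\frac{\Lambda}{\kappa_r}\,h^{2r}+o(h^{2r}).\tag{11}$$

*Proof.* We use the linear convergence theorem [14, 10.1.4]. If the derivative of a map at a fixed point $z^*$ has spectral radius less than one, this radius is the supremum of $\limsup|z^{(k)}-z^*|^{1/k}$ over the orbits converging to $z^*$. With Lemma 5.4, this proves the first statement.

On an interval of length $h$, a variation whose state vanishes at one end satisfies $\int|\xi|^2\le Ch^2\int|v|^2$. Hence, uniformly in $i$,
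$$D_i[\xi]=(1+O(h^2))\big(w_h^-(t_i,\xi)+w_h^+(t_i,\xi)\big).$$
By Lemma 5.5 and dominated convergence, every continuous function $\xi(\cdot)$ satisfies
$$h^{2r}\sum_{i=1}^{q-1}D_i[\xi(t_i)]\to2\kappa_r\int_0^T|\xi(t)|_t^2\,dt .\tag{12}$$
The quadratic forms on the left are uniformly bounded on $C([0,T];\mathbb R^n)$. So (12) holds uniformly on relatively compact sets. The states of the variations in $\mathcal V$ with $Q\le1$ form such a set, since they are bounded in $H^1$. By the definition of $M$,
$$\frac1{m_q}=\sup\Big\{\sum_iD_i[\xi(t_i)]:\ (\xi,v)\in\mathcal V,\ Q(\xi,v)\le1\Big\}.$$
Therefore $h^{2r}/m_q\to2\kappa_r/\Lambda$. Substitution in $\rho_q=(1-m_q)^2$ gives (11). □

## 6 Applications and Counterexamples

### 6.1 The van der Pol system and geodesics

The test problem of [10] has
$$\dot x_1=x_2,\qquad \dot x_2=-x_1-(x_1^2-1)x_2+u,\qquad f_0=\tfrac12(x_1^2+x_2^2+u^2).$$
A bound on the cost bounds $x_1$ uniformly. It then bounds $x_2$, because $\frac d{dt}(x_2+x_1^3/3-x_1)=u-x_1$. Every trajectory is controllable, since $p_2\equiv0$ in the homogeneous adjoint equation forces $p_1\equiv0$. So Example 1 applies, and the problem is analytic.

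By Theorem 5.1, leapfrog converges for all endpoints, all feasible initial trajectories and all odd $q\ge3$. For almost every target it converges geometrically for all $q\ge3$.

Here $B_0=(0,1)^T$ and the first component of $B_1$ is $1$. Thus (R2) holds with $r=2$ and $|\xi|_t=|\xi_1|$. At a limit satisfying (R1),
$$1-\rho_q\sim\frac{\Lambda T^4}{12\,q^4}.$$
Doubling a large $q$ multiplies the asymptotic number of iterations per digit by about sixteen.

For geodesics of a complete metric $g$, take $f=u$ and $f_0=\frac12g(u,u)$. Example 1 applies again. Now $r=1$, and $\Lambda$ is the lowest Dirichlet eigenvalue of the Jacobi operator. If it is positive, then $1-\rho_q\sim\Lambda T^2/q^2$. By the Gauss lemma $\operatorname{rank}DX\ge1$. So for $n\le2$, Theorem 5.1(b) gives convergence under (U) for every smooth complete metric.

### 6.2 Even subdivisions

Condition (U) cannot be dropped from Theorem 5.1(a) for any even $q\ge4$. On the round sphere, fix a great circle through the poles, meeting the equator at $\pm y$. Put the even junctions alternately at the two poles, and the odd junctions in $\{y,-y\}$.

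For odd $i<q-1$, solve $(\mathrm P_i)$ by the meridian through $-z_{i+2}^{(k-1)}$. The endpoints of $(\mathrm P_{i+1})$ are then antipodal, so we may keep $z_{i+1}$ at its pole. In $(\mathrm P_{q-1})$, use the meridians through $y$ and $-y$ alternately. This run does not converge. Stereographic projection from a point off the circle turns it into a run for an analytic problem on $\mathbb R^2$ satisfying Assumptions 1–3.

### 6.3 A smooth counterexample

**Theorem 6.1** *For every $R_0\ge7$ there is a smooth metric on $\mathbb R^3$, Euclidean outside a compact set and with injectivity radius at least $R_0$, with the following property. For some initial curve divided into pieces of length less than $3$, neither the leapfrog junctions nor the leapfrog trajectories converge.*

For such a metric $g$, take $f=u$ and $f_0=\frac12(1+g(u,u))$ with free terminal time. The optimal cost is the Riemannian distance, and optimal arcs are geodesics of unit speed. Assumptions 1–6 of [10] hold with $\delta=3$, so Theorems 5.1 and 5.2 of [10] fail for this problem.

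*Proof.* We confine the iterates to a spiralling surface that contains no geodesic from $x_0$ to $x_f$.

*Step 1: a spiral on $S^2$.* On the annulus $|p|\le2$, $\theta\in\mathbb R/2\pi\mathbb Z$, let
$$\bar g=d\theta^2+\big(dp-(1-p^2)\,d\theta\big)^2 .$$
The field $\nabla\theta=\partial_\theta+(1-p^2)\partial_p$ has unit length, so its integral curves are geodesics. One of them is the injective curve $\Gamma(s)=(\tanh s,\ s\bmod2\pi)$. Extend $\bar g$ to $S^2$ so that it is flat on a disc in the cap beyond $p=2$.

For $|p|<1$ put $\alpha=\operatorname{artanh}p$, and write $\theta\equiv\alpha+\phi$ with $\phi\in(-\pi,\pi]$. Let $v(s)=\int_s^\infty e^{-\sigma^2}d\sigma$. Take a cutoff $0\le\beta\le1$ that equals $1$ near $0$ and is supported in $(-1,1)$, and define
$$P=v(\alpha)+\beta(\phi)\big(v(\alpha+\phi)-v(\alpha)\big).$$
Extend $P$ by $0$ on the side $p\ge1$ and by $\sqrt\pi$ on the side $p\le-1$. Its derivatives in $(\alpha,\phi)$ are $O(e^{-\alpha^2/2})$, and passing to $(p,\theta)$ introduces only factors $O(e^{C|\alpha|})$. Hence $P$ is smooth on $S^2$. Moreover $0\le P<2$ and
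$$\nabla P(\Gamma(s))=v'(s)\,\Gamma'(s),\qquad v'(s)<0 .\tag{13}$$

*Step 2: the metric.* Regard $S^3$ as $[0,2q]\times S^2$, with first coordinate $y$ and with the two ends collapsed to points $x_0$ and $x_f$. Let
$$g=\omega^2dy^2+w(y)^2\bar g_y,\qquad \omega=1+\eta\,\chi(y)P .$$
The function $w$ and the metrics $\bar g_y$ depend smoothly on $y$ and are symmetric about $y=q$. We choose them, and $\chi$, as follows.

- $\bar g_y$ is the unit round metric for $y\le\frac12$, and equals $\bar g$ for $1\le y\le q$.
- $w=\sinh(ay)/a$ on $[0,1]$. For some $b\in[6,q)$, we have $w'>0$ and $w''\ge-1$ on $[1,b)$, and $w$ is constant on $[b,q]$.
- $\chi$ is smooth, not identically zero, supported in $(b,2q-b)$, and $0\le\chi\le1$.

First let $\eta=0$. The sectional curvatures equal $-a^2$ for $y\le\frac12$. For $\frac12\le y\le1$, the level spheres have shape operator $a\,\mathrm{Id}+O(1)$ with bounded derivatives. The Riccati, Gauss and Codazzi equations then give curvatures $-a^2+O(a)$. For $1\le y\le q$, the curvatures lie between $-w''/w$ and $(K_{\bar g}-w'^2)/w^2$, where $K_{\bar g}$ is the Gauss curvature of $\bar g$. So all curvatures are at most $C/w(1)$, which tends to zero as $a\to\infty$.

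For large $a$, the level spheres with $0<y<b$ are strictly convex, so $y$ cannot attain its maximum there along a closed geodesic. By symmetry, every closed geodesic meets the product region $b\le y\le2q-b$. It either crosses this region or is a closed geodesic of $w(b)^2\bar g$. All closed geodesics are therefore as long as we wish, once $a$ and then $q$ are large.

Klingenberg's estimate [6] states that the injectivity radius of a compact manifold with curvature at most $K>0$ is at least the smaller of $\pi/\sqrt K$ and half the length of a shortest closed geodesic. We can thus make the injectivity radius exceed $R_0$. This persists for small $\eta>0$, because on a compact manifold the injectivity radius is continuous in the $C^2$ topology [7]. We also arrange that $w(1)>3$.

Over the flat disc, where $P=0$, the product region contains a Euclidean ball as large as we wish. Fix a metric on the punctured unit ball that is standard near the boundary and has a Euclidean end at the puncture. Replace the large ball by a rescaled copy of this model. The result is a metric on $\mathbb R^3$ that is Euclidean outside a compact set. If the scale is large, every ball of radius $R_0$ lies in the unchanged part or in the rescaled model, and the injectivity radius is still at least $R_0$.

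*Step 3: an invariant surface.* Let $\mathcal S$ be the surface parametrized by $(y,s)\mapsto(y,\Gamma(s))$. It avoids the ball just replaced. By (13), and because $\Gamma$ is a geodesic, the part of $\mathcal S$ with $1<y<2q-1$ is totally geodesic. Along its geodesics,
$$\frac d{dt}\big(w^2\dot s\big)=\eta\,\chi\,\omega\,v'(s)\,\dot y^2\le0 .\tag{14}$$

Start leapfrog from the curve $s=0$, with junctions at $y=2i$. We claim that after each subproblem the curve lies in $\mathcal S$, and that the lengths $\ell_i$ of its pieces satisfy $\sum\ell_i^2\le4q(1+2\eta)^2$. Both statements hold initially.

Suppose that they hold at some stage. The increments $\Delta_i$ of $y$ over the pieces satisfy $|\Delta_i|\le\ell_i$ and $\sum\Delta_i=2q$. Hence
$$\sum(\Delta_i-2)^2+\sum(\ell_i^2-\Delta_i^2)=\sum\ell_i^2-4q\le16q\,\eta(1+\eta).$$
If $\eta$ is small enough, it follows that $\ell_i<2.1$ and $|y(z_i)-2i|<0.1$ for all $i$.

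The first and last subproblems are then solved by radial segments, which lie in $\mathcal S$. In any other subproblem, $y$ increases by at least $3.8$ between the endpoints, and the current arc has length less than $4.2$. Every curve in $\mathcal S$ joining these endpoints with no greater length stays in $1.7\le y\le2q-1.7$, with $s$ bounded. A shortest such curve exists and is a geodesic of $\mathcal S$, hence of $g$. Since it is shorter than $R_0$, it is the unique solution of the subproblem. Bisecting it does not increase $\sum\ell_i^2$. This proves the claim.

*Step 4: nonconvergence.* Let $\sigma_k$ be the $s$-coordinate of $z_2^{(k)}$. The first piece of $\mu^{(k+1)}$ is radial, in the direction $\Gamma(\sigma_k)$. Its second piece ends at $z_2^{(k+1)}$, so
$$|\sigma_{k+1}-\sigma_k|\le2.1/w(1)<1 .$$

Suppose that $(\sigma_k)$ has a convergent subsequence. Example 1 applies, and (U) holds because the computed arcs have length at most $4.2<R_0$. By Lemma 5.2(c), $\mu^{(k+1)}$ converges to a geodesic along a further subsequence. Its first and last pieces are radial, and the part between them lies in $1.7\le y\le2q-1.7$. It is tangent to $\mathcal S$ at its first interior junction, so it remains in $\mathcal S$ up to its last one. At both of these junctions $\dot s=0$. But the right side of (14) is negative somewhere as the geodesic crosses the support of $\chi$. This is a contradiction.

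Therefore $|\sigma_k|\to\infty$ in steps shorter than $1$, and $\sigma_k\bmod2\pi$ has no limit. The first pieces of the iterates are radial segments of length at least $1.9$ whose directions do not converge. So neither the junctions nor the trajectories converge. □

### 6.4 Further comments

Theorem 5.1 favours an odd number of subdivisions whenever uniqueness in the subproblems is in doubt. Theorem 5.2 supports the practice in [10] of reducing $q$ as the iteration proceeds, and shows that the gain grows with the controllability index.

The local rate can also be improved by moving $z_i$ to $z_i+\varpi(\hat z_i-z_i)$, where $\hat z_i$ is the new midpoint. For a positive definite block tridiagonal matrix, Young's theorem [18] states that the choice $\varpi=2/(1+\sqrt{1-\rho_q})$ gives the spectral radius $\varpi-1$. Under the hypotheses of Theorem 5.2 this equals
$$1-2\sqrt{\Lambda/\kappa_r}\;h^r+o(h^r),$$
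so over-relaxation halves the exponent in (11).

All our convergence results use the smoothness of the Hamiltonian flow. They do not cover data that are only $C^1$, bang–bang controls or abnormal arcs.
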